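\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{s}}
\newcommand{\hi}{\overline{s}}

\begin{document}
\begin{spacing}{1.3}

\title{Anonymous ex-post auctions without lotteries\\ and Tur\'an's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much revenue an anonymous, deterministic auction that always sells can raise when the common value of the object is the maximum of $n$ i.i.d.\ signals with a positive density on a compact interval. Under ex-post incentive compatibility and ex-post individual rationality, the supremum is $(1-t_n)\E[Y_1]+t_n\E[Y_2]$. Here $Y_1\ge Y_2$ are the two highest signals, and $1-t_n$ is the Tur\'an density of the complete $(n-1)$-uniform hypergraph on $n$ vertices. With three agents, $t_3=1/2$ and the supremum is not attained. With four agents, evaluating it is Tur\'an's tetrahedron problem. Every gain over the second-price auction requires an allocation rule that is {\sl eventually monotone} but not monotone.
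\end{abstract}

\newpage

\section{Introduction}

We study the sale of one object to $n$ agents who all value it at the highest of their private signals. The signals are i.i.d.\ with a positive density on a compact interval, and the object must be sold. For this \emph{max model}, \citet{GN} find mechanisms that maximize revenue subject to ex-post incentive compatibility (EPIC) and ex-post individual rationality (EPIR). Their mechanisms choose the winner without looking at the signals: the seller either names a favorite in advance or holds a lottery. A seller may be unable to do either, since favoritism may be prohibited and a lottery is hard to audit. We ask what she can earn if the allocation must be both anonymous and deterministic.

The answer is given by a constant from extremal combinatorics. Consider a family of $(n-1)$-element subsets of a large finite set such that every $n$-element subset contains a member of the family. Let $t_n$ be the smallest possible density of such a family, in the limit. Let $\Delta$ be the expected gap between the two highest signals. The second-price auction leaves the agents a total rent of $\Delta$, and the optimal lottery leaves them $\Delta/n$. We show that the infimum of the rent in anonymous deterministic mechanisms is exactly
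$$t_n\Delta .$$
A single sequence of auctions, which does not depend on the distribution of signals, approaches this bound for every distribution.

With three agents the auctions are easy to describe. Look at the parity of a late decimal digit of each report. If one agent's parity differs from that of the other two, she wins. Otherwise the highest report wins. The winner pays the highest of the other reports. As the digit moves to the right, the rent tends to $\Delta/2$, and Mantel's theorem on triangle-free graphs shows that no lower rent is possible. There are similar auctions for four agents. They are optimal in the limit if and only if Tur\'an's tetrahedron conjecture is true.

The result turns on the difference between monotonicity and the weaker condition of {\sl eventual monotonicity (EM)} introduced by \citet{GN}. In the max model, EM lets an agent switch freely between winning and losing while her signal is below the highest signal of her rivals. But if she wins anywhere in that range, she must win everywhere above it. The first feature lets the seller use the digits of the reports in place of a lottery, and the second limits how well she can do so. We show that a monotone, anonymous and deterministic rule that always sells must give the object to the highest signal whenever signals are distinct. Passing from monotonicity to EM therefore cuts the rent by the factor $1/t_n$, which is of order $n$. The same argument shows that the gain is fragile. If the common value arises from resale, any positive resale cost removes it.

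We also examine the other assumptions. With at least three agents, anonymity and determinism cost nothing if incentives are only Bayesian. The option to keep the object is worth little when the lowest signal is large relative to the spread of signals. With three agents it is worth nothing under an explicit hazard rate condition.

{\bf Relation to the literature.} The max model is due to \citet{BK}. \citet{BBM} solve its Bayesian design problem, and \citet{GN} reach the Bayesian must-sell revenue under ex-post constraints. These papers do not impose anonymity and determinism together. Under Bayesian incentives each requirement is known to be mild: see \citet{DP} for symmetric auction formats and \citet{CHLS} for determinism. Our Bayesian result is an explicit instance of the latter paper's idea that the agents' own information can replace a lottery. \citet{Agg} use hat-guessing games to replace randomness by asymmetry in auctions for digital goods, and \citet{Walsh} replaces it by the agents' mixed strategies. We allow neither substitute. \citet{LMX} study the computational complexity of auction design with interdependent values.

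The closest result on anonymity is that of \citet{AS}. With private values and non-negative prices, they characterize the Vickrey rule by strategy-proofness, anonymity in welfare and individual rationality. Our Theorem \ref{rigid} is a counterpart for interdependent values that assumes anonymity only of the allocation, and only when signals are distinct. Theorem \ref{main} measures what happens in the max model, where this conclusion fails for $n\ge3$.

The study of $t_n$ goes back to \citet{Mantel} and \citet{Turan}. We use its description by symmetric measurable covers, along with the sampling and blow-up arguments behind that description \citep[Theorem 11]{PVZ}. We prove no new bound on $t_n$, whose value is, to our knowledge, unknown for every $n\ge4$. Our contribution is to show that this constant determines optimal revenue.

Section 2 sets up the model. Section 3 states the two theorems. Section 4 treats particular numbers of agents, Bayesian incentives and the option not to sell. All proofs are in the appendix.

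\section{Model}

There are $n\ge2$ agents with quasi-linear preferences. Agent $i$ observes a signal $s_i\in S=[\lo,\hi]$, where $0\le\lo<\hi$. Her value $v_i(s_i,s_{-i})$ is continuous, convex and non-decreasing in $s_i$. Following \citet{GN}, put
$$\ell_{v_i}(s_{-i})=\sup\{s_i\in S: v_i(s_i,s_{-i})=v_i(\lo,s_{-i})\}.$$
We write $M_i=\max_{j\ne i}s_j$, and $Y_1\ge Y_2$ for the two highest signals. A tuple is \emph{tie-free} if its coordinates are distinct. Signals are drawn independently from a distribution $F$ with a density $f>0$ on $S$.

A mechanism $(q,p)$ consists of Borel functions $q_i:S^n\to[0,1]$ with $\sum_iq_i\le1$, and Borel payments $p_i:S^n\to\mathbb R$. Truthful payoffs are $u_i=q_iv_i-p_i$. The mechanism is \textbf{EPIR} if $u_i\ge0$ everywhere. It is \textbf{EPIC} if
$$u_i(s)\ge q_i(s_i',s_{-i})v_i(s)-p_i(s_i',s_{-i})\qquad\text{for all }i,\ s,\ s_i'.$$

\begin{definition}
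An allocation rule $q$ is \textbf{deterministic} if each $q_i$ takes values in $\{0,1\}$, and it \textbf{always sells} if $\sum_iq_i=1$ everywhere. It is \textbf{anonymous} if
$$q_i(s_{\pi(1)},\dots,s_{\pi(n)})=q_{\pi(i)}(s)$$
for every $i$, every permutation $\pi$ and every tie-free $s$. A mechanism is \textbf{admissible} if it is EPIC and EPIR and its allocation rule has these three properties.
\end{definition}

Ties must be exempted from anonymity, since some agent has to win when all signals are equal. The incentive constraints apply at every profile.\footnote{Anonymity and determinism are requirements on the outcome as a function of the signals. They rule out favoritism that arises from an asymmetric equilibrium of a symmetric game, and lotteries that arise from mixed strategies.}

Unless we say otherwise, values follow the \textbf{max model}: $v_i(s)=Y_1$, so that $\ell_{v_i}(s_{-i})=M_i$. The \emph{rent} of a mechanism is $\sum_i\E[u_i]$. If the object is always sold, expected revenue is $\E[Y_1]$ minus the rent. Define
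$$w(y)=nF(y)^{n-1}(1-F(y)),\qquad \Delta=\E[Y_1-Y_2]=\int_Sw(y)\,dy .$$
The last equality holds because $w(y)=\Pr(Y_2<y<Y_1)$. Our benchmark is
$$R^*=\E[M_1]=\E[Y_1]-\Delta/n .$$
This is the largest revenue of a mechanism that always sells, both under Bayesian incentive compatibility and interim individual rationality \citep{BBM} and under EPIC and EPIR \citep[Proposition 4]{GN}. The seller obtains it by choosing an agent $i$, in advance or at random, and charging her $M_i$.

\section{Eventual monotonicity and Tur\'an systems}

We start from the following condition.

\begin{definition}[\citealp{GN}]
A rule $q$ is \textbf{eventually monotone} if $q_i(s_i,s_{-i})\ge q_i(s_i',s_{-i})$ whenever $s_i>s_i'$ and $s_i>\ell_{v_i}(s_{-i})$.
\end{definition}

The rule is \emph{monotone} if the same inequality holds for all $s_i>s_i'$. Theorem 1 of \citet{GN} states that $q$ is part of an EPIC mechanism if and only if it is eventually monotone. We use only necessity, which follows by adding the incentive constraints of $s_i$ and $s_i'$.

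\begin{definition}
For $m\ge n-1$, a \textbf{Tur\'an system} on an $m$-element set is a family of $(n-1)$-element subsets such that every $n$-element subset contains a member of the family. Let $t_{n,m}$ be the smallest size of such a family divided by $\binom m{n-1}$, and let $t_n=\lim_{m\to\infty}t_{n,m}$.
\end{definition}

The limit exists because $t_{n,m}$ is non-decreasing in $m$ \citep{KNS}. Taking complements, $1-t_n$ is the Tur\'an density of the complete $(n-1)$-uniform hypergraph on $n$ vertices. Clearly $t_2=1$, and Mantel's theorem gives $t_3=1/2$.

\begin{theorem}\label{main}
In the max model, the supremum of expected revenue over admissible mechanisms is
$$R_n=\E[Y_1]-t_n\Delta=(1-t_n)\E[Y_1]+t_n\E[Y_2].$$
For each $n$ and $S$, there is a sequence of admissible mechanisms, not depending on $F$, whose revenue converges to $R_n$ for every $F$ with a positive density on $S$.
\end{theorem}

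For the upper bound, fix a signal $y>\lo$ and consider the lower profiles that it defeats:
$$A_y=\{s_{-1}\in[\lo,y)^{n-1}: s_{-1}\text{ is tie-free and }q_1(y,s_{-1})=1\}.$$
Let $\nu_y$ be the distribution $F$ conditioned on $[\lo,y)$, and put $a(y)=\nu_y^{n-1}(A_y)$. This is the probability that the highest signal wins, given that it equals $y$.

\begin{lemma}\label{rent}
In the max model, let $(q,p)$ be EPIC and EPIR, with $q$ anonymous and deterministic.
\begin{enumerate}
\item[(i)] Each $A_y$ is symmetric under permutations of coordinates, and $A_y\subseteq A_{y'}$ for $y<y'$. If agent $i$ wins at a tie-free profile $s\in[\lo,y)^n$, then $s_{-i}\in A_y$.
\item[(ii)] The rent is at least $\int_Sw(y)a(y)\,dy$.
\end{enumerate}
\end{lemma}

If the object is always sold, part (i) says that $A_y$ is a Tur\'an system on the continuum $[\lo,y)$. This forces $a(y)\ge t_n$. The seller would like to keep the object away from the highest signal, but she must give it to that signal with probability at least $t_n$.

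For the lower bound we turn Tur\'an systems into auctions. A \emph{pattern} on $m$ colors is a symmetric set $D\subseteq\Z_m^{n-1}$ such that every $c\in\Z_m^n$ has $c_{-i}\in D$ for some $i$. Its density is $\alpha(D)=|D|/m^{n-1}$.

\begin{definition}
The \textbf{color auction} with pattern $D$ and mesh $h>0$ gives a report $x$ the color $\lfloor x/h\rfloor \bmod m$. An agent is eligible if the colors of the other agents form a tuple in $D$. The eligible agent $i$ with the highest report wins, with ties broken by index, and pays $M_i$. The others pay nothing.
\end{definition}

\begin{lemma}\label{color}
In the max model, every color auction is admissible. Along any sequence of color auctions with $mh\to0$ and $\alpha(D)\to\alpha$, the rent converges to $\alpha\Delta$.
\end{lemma}

As in the benchmark mechanisms, incentives are weak: a winner who does not hold the highest signal pays exactly the value of the object. The auction relies on her value being flat in her own signal all the way up to $M_i$. Our second theorem shows that the seller has no choice of winner if the flat part always stops short of $M_i$.

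\begin{theorem}\label{rigid}
Consider general value functions. Suppose that, for some agent $i$, we have $\ell_{v_i}(s_{-i})<M_i$ at every tie-free $s_{-i}$ with $M_i>\lo$. Then every anonymous, deterministic and eventually monotone rule that always sells gives the object to the highest signal at every tie-free profile.
\end{theorem}

The theorem needs no prior and no single-crossing condition. It covers all values that are strictly increasing in the agent's own signal. It also covers the case in which the winner can resell the object at the price $M_i$ but bears a cost $\delta$ of doing so.

\begin{corollary}\label{spa}
The second-price auction, with revenue $\E[Y_2]$, is optimal
\begin{enumerate}
\item[(i)] among admissible mechanisms with a monotone allocation rule in the max model;
\item[(ii)] among all admissible mechanisms when $v_i(s)=\max\{s_i,M_i-\delta\}$, for any $\delta>0$.
\end{enumerate}
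\end{corollary}

In the max model, then, the freedom that EM adds to monotonicity is worth exactly $(1-t_n)\Delta$ to a seller restricted to admissible mechanisms. The supremum of her revenue jumps by the same amount at $\delta=0$.

\section{Optimal mechanisms and extensions}

With two agents, $t_2=1$ and the second-price auction is optimal. We now consider more agents, and then relax two of the constraints.

\subsection{Three agents}

Take two colors and $D=\{(0,0),(1,1)\}$. An agent whose color differs from the other two wins. If all colors agree, the highest report wins. We call this the \emph{odd-one-out auction}.

\begin{proposition}\label{three}
Let $n=3$ in the max model. As $h\to0$, the revenue of the odd-one-out auction converges to $R_3=\frac12(\E[Y_1]+\E[Y_2])$. Every admissible mechanism earns strictly less than $R_3$.
\end{proposition}

For signals uniform on $[0,1]$, the second-price auction earns $1/2$, the admissible supremum is $5/8$, and the lottery earns $2/3$. The supremum is not attained because an optimal mechanism would need a set of signals that contains exactly half the probability of every subinterval of some interval. We do not know whether the supremum is attained for any $n\ge4$.

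\subsection{Four or more agents}

For $n=4$, take three colors and let $D$ consist of all orderings of $(j,j,j)$ and $(j,j,j+1)$ for $j\in\Z_3$. This is Tur\'an's construction, and its density is $12/27=4/9$. The tetrahedron conjecture states that $t_4=4/9$. Theorem \ref{main} and Lemma \ref{color} immediately give the following.

\begin{corollary}
Let $n=4$ in the max model, and fix any $F$ with a positive density on $S$. The revenue of these three-color auctions converges to the admissible supremum as $h\to0$ if and only if the tetrahedron conjecture is true.
\end{corollary}

\citet{Jeong} prove that $t_4>0.442211$. So in the limit these auctions are within $0.0023\,\Delta$ of the supremum in any case. For every $n\ge2$,
$$\frac1{n-1}\le t_n\le\frac4{n+1}.$$
The lower bound can be found in \citet{deCaen}. The upper bound is due to \citet{GKPW}, who improve on \citet{Pik}. Hence the ratio $nt_n$ of the infimal admissible rent to the benchmark rent lies in $[n/(n-1),4)$. Imposing anonymity and determinism together always costs revenue, but it multiplies the rent by less than four.

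\subsection{Bayesian incentives}

The benchmark $R^*$ is feasible if we drop either anonymity or determinism. It is also feasible if we keep both and weaken the incentive constraint.

\begin{proposition}\label{bayes}
Let $n\ge3$ in the max model. There is an anonymous and deterministic mechanism that always sells, is Bayesian incentive compatible and EPIR, and earns $R^*$.
\end{proposition}

Within this class of rules, the exact cost of ex-post incentives is therefore $(t_n-1/n)\Delta>0$.

\subsection{The option not to sell}

A seller who may keep the object no longer needs $A_y$ to cover every profile. But each uncovered profile costs her at least $\lo$ in surplus, and leaving few profiles uncovered saves little rent.

\begin{proposition}\label{withhold}
In the max model, suppose that $\lo>0$. Let $R_n^+$ be the supremum of revenue over anonymous, deterministic, EPIC and EPIR mechanisms that need not always sell.
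\begin{enumerate}
\item[(i)] For every $n$, we have $R_n\le R_n^+\le R_n+2n(\hi-\lo)^2/\lo$.
\item[(ii)] If $n=3$ and $\lo f(y)\ge6(1-F(y))$ for all $y\in S$, then $R_3^+=R_3$.
\end{enumerate}
\end{proposition}

Adding a constant to all signals leaves $\Delta$ unchanged, and the error term in (i) vanishes as the constant grows. Part (ii) applies, for example, to signals uniform on $[L,L+1]$ with $L\ge6$. We do not determine $R_n^+$ in general.

\newpage

\appendix

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{rent}}]
(i) By anonymity, $A_y$ is symmetric and does not change if agent $1$ is replaced by another agent in its definition. If $s_{-1}\in A_y$ and $y'>y$, then $y'>y>M_1$, so EM gives $s_{-1}\in A_{y'}$. If $i$ wins at a tie-free $s\in[\lo,y)^n$, then $y>s_i$ and $y>M_i$. EM gives $q_i(y,s_{-i})=1$, that is, $s_{-i}\in A_y$.

(ii) Suppose that $M_i<y<s_i$ and $q_i(y,s_{-i})=1$. EPIR for type $y$ gives $p_i(y,s_{-i})\le y$. Since type $s_i$ can report $y$, we get $u_i(s)\ge s_i-y$. All such $y$ therefore lie in $[s_i-u_i(s),s_i]$. As $u_i(s)\ge0$, it follows that
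$$u_i(s)\ge\int_S\one\{M_i<y<s_i\}\,q_i(y,s_{-i})\,dy .$$
Signals are independent and ties have probability zero. Taking expectations gives
$$\E[u_i]\ge\int_S(1-F(y))F(y)^{n-1}a(y)\,dy .$$
Now sum over $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{color}}]
Since $D$ is a pattern, some agent is always eligible. The rule is deterministic, and it is anonymous because $D$ is symmetric.

An agent's report affects neither her eligibility nor her price. An ineligible agent gets zero from every report. An eligible agent gets zero if she loses and $Y_1-M_i=(s_i-M_i)^+$ if she wins. When this amount is positive she holds the unique highest signal, and she wins by reporting it. So the auction is EPIC and EPIR, and
$$u_i(s)=\one\{i\text{ is eligible}\}\int_S\one\{M_i<y<s_i\}\,dy .$$
The rent is thus $\int_Sw(y)b(y)\,dy$, where $b(y)$ is the probability that the colors of $n-1$ independent draws from $\nu_y$ form a tuple in $D$.

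Fix $y>\lo$. Let $g$ be the density of $\nu_y$, extended by zero to $\mathbb R$, and let $\lambda_j$ be the $\nu_y$-probability of color $j$. Translating a point by $kh$ adds $k$ to its color. Hence
$$\sum_{j\in\Z_m}\Bigl|\lambda_j-\frac1m\Bigr|
\le\frac1m\sum_{k=0}^{m-1}\sum_{j\in\Z_m}|\lambda_j-\lambda_{j+k}|
\le\sup_{0\le\eta\le mh}\|g(\cdot+\eta)-g\|_{L^1}.$$
The right side tends to zero as $mh\to0$, because translation is continuous in $L^1$. Replacing the $n-1$ colors by uniform colors one at a time gives
$$|b(y)-\alpha(D)|\le(n-1)\sum_j|\lambda_j-1/m| .$$
So $b(y)\to\alpha$ for every $y>\lo$, and bounded convergence completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We first record the combinatorial facts that we need. Part (a) of the next claim and the case $\varepsilon=0$ of part (b) follow \citet[Theorem 11]{PVZ}. The case $\varepsilon>0$ is a quantitative form of supersaturation \citep{ES}, which we use only for Proposition \ref{withhold}.

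\begin{claim}\label{cover}
\begin{enumerate}
\item[(a)] For every $m\ge n-1$ there is a pattern $D_m$ on $m$ colors with
$$t_n\le\alpha(D_m)\le t_{n,m}+\frac1m\binom n2 .$$
\item[(b)] Let $(\Omega,\nu)$ be a probability space and let $A\subseteq\Omega^{n-1}$ be symmetric and measurable. Put $\varepsilon=\nu^n\{x: x_{-i}\notin A\text{ for all }i\}$. Then $\nu^{n-1}(A)\ge t_n-\sqrt{2n\varepsilon}$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{cover}]
In the setting of (b), draw $x_1,\dots,x_m$ independently from $\nu$. Take the family of all $(n-1)$-sets of indices whose points form a tuple in $A$. For each $n$-set of indices that contains no member of this family, add one of its $(n-1)$-subsets. The result is a Tur\'an system of expected size at most $\binom m{n-1}\nu^{n-1}(A)+\binom mn\varepsilon$. Therefore
\begin{equation}\label{sample}
t_{n,m}\le\nu^{n-1}(A)+\frac{m-n+1}{n}\,\varepsilon\qquad\text{for all }m\ge n-1.
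\end{equation}
Letting $m\to\infty$ proves (b) when $\varepsilon=0$.

We turn to (a). If $n=2$, take $D_m=\Z_m$ and note that $t_{2,m}=1-1/m$. If $n\ge3$, take a smallest Tur\'an system on $\Z_m$. Let $D_m$ consist of all orderings of its members, together with all tuples that repeat a color. An $n$-tuple of distinct colors is covered by the Tur\'an system. An $n$-tuple with two equal coordinates is covered by deleting a third coordinate. So $D_m$ is a pattern. A uniform $(n-1)$-tuple repeats a color with probability at most $\binom n2/m$, which gives the upper bound. The lower bound is the case $\varepsilon=0$ of (b), applied to the uniform distribution on $\Z_m$.

Finally, let $\varepsilon>0$. Put $z=\sqrt{n^3/(2\varepsilon)}$ and $m=\lceil z\rceil+n-2$. Then $m\ge n-1$, $m\ge z$ and $m-n+1\le z$. By (a) and \eqref{sample},
$$t_n\le\nu^{n-1}(A)+\frac{\varepsilon z}{n}+\frac{n^2}{2z}=\nu^{n-1}(A)+\sqrt{2n\varepsilon}.$$
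This proves (b).
\end{proof}

Let $(q,p)$ be admissible and let $y>\lo$. Some agent wins at every profile, and $\nu_y^n$-almost every profile is tie-free. By Lemma \ref{rent}(i), Claim \ref{cover}(b) applies to $A_y$ and $\nu_y$ with $\varepsilon=0$. Thus $a(y)\ge t_n$. By Lemma \ref{rent}(ii), the rent is at least $t_n\Delta$, so revenue is at most $R_n$.

For the converse, use the color auction with pattern $D_m$ and mesh $h=m^{-2}$. It does not depend on $F$. As $m\to\infty$ we have $mh\to0$, and $\alpha(D_m)\to t_n$ by Claim \ref{cover}(a). By Lemma \ref{color}, these auctions are admissible and their revenue tends to $R_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rigid}}]
Let $B\subset S$ have $n-1$ elements and let $x\in S\setminus B$. Say that $x$ \emph{beats} $B$ if an agent with signal $x$ wins when the others hold the signals in $B$. This is well defined by anonymity. In every $n$-element set of signals, exactly one element beats the rest.

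Write $\ell(B)$ for $\ell_{v_i}$ evaluated at the elements of $B$ in increasing order, where $i$ is the agent in the hypothesis. Then $\ell(B)<\max B$ whenever $\max B>\lo$. By EM, if $x$ beats $B$, so does every signal $x'\notin B$ with $x'>\max\{x,\ell(B)\}$.

For a set $C\subset S$ with $n-2$ elements, let $W(C)$ be the set of signals $y$ that exceed every element of $C$ and are such that some $x<y$ beats $C\cup\{y\}$. The theorem says that every $W(C)$ is empty.

\begin{claim}\label{gap}
For each $y\in W(C)$ there is a non-empty interval $I_y=(y',y)\subset S$, lying above $C$, such that for every $z\in I_y$ no signal below $y$ beats $C\cup\{z\}$. Consequently, $W(C)$ is countable.
\end{claim}

\begin{proof}[Proof of Claim \ref{gap}]
Let $x<y$ beat $C\cup\{y\}$, and put
$$y'=\max\bigl(C\cup\{x,\ell(C\cup\{y\})\}\bigr)<y .$$
Take $z\in(y',y)$. By EM, $z$ beats $C\cup\{y\}$. Hence $y$ does not beat $C\cup\{z\}$. Since $y>z>\ell(C\cup\{z\})$, EM shows that no signal below $y$ beats $C\cup\{z\}$.

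In particular, $I_y$ contains no point of $W(C)$. So the open intervals $I_y$, for $y\in W(C)$, are pairwise disjoint, and there are only countably many of them.
\end{proof}

Suppose that $y\in W(C)$ for some $C$, and fix $z\in I_y$. Take any $z'\in(z,y)$. By Claim \ref{gap}, neither $z$ nor $z'$ wins at the profile $C\cup\{z,z'\}$. The winner is therefore some $b\in C$, which means that $z'\in W((C\setminus\{b\})\cup\{z\})$. Thus
$$(z,y)\subseteq\bigcup_{b\in C}W\bigl((C\setminus\{b\})\cup\{z\}\bigr).$$
The right side is countable by Claim \ref{gap}, and it is empty if $n=2$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{spa}}]
Theorem \ref{rigid} applies in both cases. In (i), a monotone rule is eventually monotone for the private values $v_i=s_i$, for which $\ell_{v_i}=\lo$. In (ii), we have $\ell_{v_i}(s_{-i})=\max\{\lo,M_i-\delta\}$. So the highest signal wins at every tie-free profile.

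In both cases, $v_i=s_i$ if $s_i\ge M_i$, and $v_i\le M_i$ otherwise. Fix a tie-free profile with winner $i$. Every type $x\in(M_i,s_i)$ also wins against $s_{-i}$, and pays at most $x$ by EPIR. By EPIC, type $s_i$ pays no more than type $x$, so $p_i(s)\le M_i=Y_2$. Losers pay at most zero. Revenue is thus at most $\E[Y_2]$. The same two properties of $v_i$ show that the second-price auction, with ties broken by index, is EPIC and EPIR. It is also monotone, anonymous and deterministic, and it always sells.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{three}}]
The pattern has density $1/2=t_3$, so convergence follows from Lemma \ref{color}. For the strict inequality we use the counting argument of \citet{Goodman}.

Let $(\Omega,\nu)$ be a probability space, and view a symmetric measurable set $G\subseteq\Omega^2$ as a graph. Put $e=\nu^2(G)$. For independent draws $x,x',z$, let $\tau$ be the probability that they form a triangle. Let $\kappa$ be the probability that $x$ and $x'$ are adjacent and $z$ is adjacent to neither.

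\begin{claim}\label{goodman}
We have $e-\frac12\le\tau-\kappa$.
\end{claim}

\begin{proof}[Proof of Claim \ref{goodman}]
The quantity $\one_G(x,z)+\one_G(x',z)-1$ equals $1$ if $z$ is adjacent to both $x$ and $x'$, equals $-1$ if it is adjacent to neither, and equals $0$ otherwise. Integrate it over $(x,x')\in G$ and $z\in\Omega$. Writing $d(x)=\nu\{z:(x,z)\in G\}$ and using Jensen's inequality, we get
$$\tau-\kappa=2\int d(x)^2\,\nu(dx)-e\ge2e^2-e\ge e-\tfrac12 .$$
The last step is $2(e-\frac12)^2\ge0$.
\end{proof}

Suppose that an admissible mechanism earns $R_3$. We know that $a\ge1/2$, and $w>0$ on $(\lo,\hi)$. By Lemma \ref{rent}(ii), the set $Z=\{y\in(\lo,\hi):a(y)=1/2\}$ has full Lebesgue measure in $S$.

For $y\in Z$, apply Claim \ref{goodman} to $\nu_y$ and $G_y=[\lo,y)^2\setminus A_y$. Here $e=1/2$, and $\tau=0$ by Lemma \ref{rent}(i). Hence $\kappa=0$, so almost every triple spans either no edge or two edges. Let $\sigma_y=1$ on $A_y$ and $\sigma_y=-1$ on $G_y$. Then
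$$\sigma_y(x,x')=\sigma_y(x,z)\sigma_y(x',z)$$
for almost every triple. By Fubini's theorem we can fix $z$ so that $\chi_y=\sigma_y(\cdot,z)$ satisfies $\sigma_y(x,x')=\chi_y(x)\chi_y(x')$ for almost every pair. Since $\sigma_y$ has mean zero, so does $\chi_y$. Each of the sets $\{\chi_y=1\}$ and $\{\chi_y=-1\}$ therefore has probability $F(y)/2$ under $F$.

Fix $y_0\in Z$ and put $\Phi(y)=\int_{\lo}^y\chi_{y_0}(x)f(x)\,dx$ for $y\le y_0$. Let $y\in Z$ with $y<y_0$. Since $A_y\subseteq A_{y_0}$, the function $\chi_{y_0}$ is almost everywhere constant on each of $\{\chi_y=1\}$ and $\{\chi_y=-1\}$. So $\Phi(y)\in\{0,F(y),-F(y)\}$. Now $\Phi$ is continuous, $\Phi(y_0)=0<F(y_0)$, and $Z$ is dense. It follows that $\Phi$ vanishes on an interval to the left of $y_0$. But $|\Phi'|=f>0$ almost everywhere, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{bayes}}]
At a tie-free profile of reports, let $d\ge0$ be the least integer such that $F(s_1),\dots,F(s_n)$ lie in distinct dyadic cells $[k2^{-d},(k+1)2^{-d})$, $k\in\Z$. Let $\theta$ be the fractional part of $2^d\sum_jF(s_j)$. Give the object to the agent whose report has rank $\lfloor n\theta\rfloor+1$. At profiles with a tie, give it to agent $1$. The winner $i$ pays $M_i$ and the others pay nothing. This mechanism is anonymous, deterministic and EPIR, and it always sells.

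Fix agent $i$ and any report $x\in S$, and let the others report truthfully. The profile is almost surely tie-free. Condition on $d$ and on the level-$d$ cells of the other agents. These cells determine all coarser cells, so the conditioning event is the whole product of the cells. Given this event, the others' quantiles are independent and uniform on their cells. The rank of $x$ is fixed, and so is the identity $j$ of the highest rival.

Since $n\ge3$, there is an agent $l\notin\{i,j\}$. Given the event, the fractional part of $2^dF(s_l)$ is uniform and independent of the remaining signals. Hence $\theta$ is conditionally uniform and independent of $M_i=s_j$. Averaging over the conditioning events gives
$$\E[q_i(x,s_{-i})\mid M_i]=1/n\qquad\text{for every }x\in S.$$
Type $s_i$ therefore expects $\E[(s_i-M_i)^+]/n$ from every report, and the mechanism is Bayesian incentive compatible. Its revenue is $\sum_i\E[M_i]/n=R^*$.
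\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{withhold}}]
Clearly $R_n^+\ge R_n$. Take a mechanism in the larger class, with revenue $R$. Let $U$ be the event that the object is unsold, and put $\beta=\Pr(U)$. Expected surplus is at most $\E[Y_1]-\lo\beta$. By Lemma \ref{rent}(ii),
\begin{equation}\label{gain}
R-R_n\le\int_Sw(y)\bigl(t_n-a(y)\bigr)\,dy-\lo\beta .
\end{equation}
By Lemma \ref{rent}(i), a tie-free profile $s\in[\lo,y)^n$ with $s_{-i}\notin A_y$ for all $i$ belongs to $U$.

(i) Claim \ref{cover}(b) applies to $A_y$ and $\nu_y$ with $\varepsilon\le\beta/F(y)^n$. Also,
$$(1-F(y))F(y)^{n/2-1}\le\int_{F(y)}^1z^{n/2-1}\,dz\le\frac2n .$$
So the integrand in \eqref{gain} is at most $2\sqrt{2n\beta}$. Maximizing over $\beta$, we obtain
$$R-R_n\le2(\hi-\lo)\sqrt{2n\beta}-\lo\beta\le\frac{2n(\hi-\lo)^2}{\lo}.$$

(ii) We need a version of Claim \ref{goodman} that ignores the triangles inside a small set.

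\begin{claim}\label{outside}
In the setting of Claim \ref{goodman}, let $L\subseteq\Omega$ have $\nu(L)=1/4$. Let $\tau'$ be the probability that three independent draws form a triangle not contained in $L$. Then $e-\frac12\le\frac43\tau'$.
\end{claim}

\begin{proof}[Proof of Claim \ref{outside}]
Put $\tau_L=\tau-\tau'$. Let $\gamma$ be the probability that $(x,x',z)$ is a triangle with $x,x'\in L$ and $z\notin L$. By symmetry, $\gamma\le\tau'/3$.

Draw $x_1,x_2,x_3,z$ independently. With probability $\frac34\tau_L$, the first three points form a triangle in $L$ and $z\notin L$. In that event, there is a pair among the three such that $z$ is adjacent to both or to neither. There are three choices of the pair, and the remaining point lies in $L$ with probability $1/4$. Hence
$$\tfrac34\tau_L\le3\cdot\tfrac14(\gamma+\kappa).$$
By Claim \ref{goodman}, $e-\frac12\le\tau'+\tau_L-\kappa\le\tau'+\gamma\le\frac43\tau'$.
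\end{proof}

Apply Claim \ref{outside} to $\nu_y$, the graph $G_y=[\lo,y)^2\setminus A_y$ and the set $L=\{x\in S:F(x)<F(y)/4\}$. Here $e=1-a(y)$, and every tie-free triangle is a profile in $U$. Thus
$$\frac12-a(y)\le\frac{4}{3F(y)^3}\Pr\bigl(U\cap\{F(Y_1)<F(y)\le4F(Y_1)\}\bigr).$$
Multiply by $w(y)=3F(y)^2(1-F(y))$ and integrate. Using $1-F\le\lo f/6$ and Fubini's theorem,
\begin{align*}
\int_Sw(y)\Bigl(\frac12-a(y)\Bigr)dy
&\le\frac{2\lo}{3}\,\E\Bigl[\one_U\int_S\one\{F(Y_1)<F(y)\le4F(Y_1)\}\frac{f(y)}{F(y)}\,dy\Bigr]\\
&\le\frac{2\ln4}{3}\,\lo\beta\ \le\ \lo\beta .
\end{align*}
By \eqref{gain}, $R\le R_3$.
\end{proof}

\end{spacing}
\end{document}
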